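# S-estimators for functional principal components under elliptical models: consistency and asymptotic normality with no upper bound on the sieve dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The S-estimator of Boente and Salibián-Barrera fits a $q$-dimensional space to functional data by minimizing the sum of the squared M-scales of the first $p$ coordinates of the orthogonal residuals. In infinite dimension it is known to be Fisher-consistent. We study the estimator computed from a sample, using a bounded loss, at elliptical laws whose scatter operator has finite trace and an eigenvalue gap at $q$.

With a known centre, we prove strong consistency for every sequence $p_n\to\infty$, including $p_n=\infty$, without moment conditions. We also give a bound on the bias under contamination that does not depend on the basis. For Gaussian scale mixtures and smooth losses such as the biweight, the centre may be estimated jointly. If in addition $\mathbb E\|X\|<\infty$, the error is of order $n^{-1/2}$ plus the sieve approximation error. The estimator is then asymptotically normal about its sieve target, provided that the centre is known or the scatter operator is injective. The first moment condition cannot be dropped from this limit theorem.

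**Key Words:** Asymptotic normality, Elliptical distributions, Functional data, Maximum bias, S-estimator, Sieves.

**AMS Subject Classification:** 62G35, 62H25, 62R10.

## 1 Introduction

Principal components summarize a sample of curves by a few directions, but a handful of atypical curves can determine those directions. Robust estimators limit this effect. To use one of them for inference, we need to know that it converges and how it fluctuates. For sieve estimators we also need to know how many basis functions may be used. For instance, the simulations of Boente and Salibián-Barrera (2015) use 50 basis functions for 70 curves, a regime that is not described by a theory for slowly growing sieves.

One family of robust methods takes the eigenfunctions of a robust scatter operator. It includes the spherical principal components of Locantore *et al.* (1999) and Gervini (2008), whose limit distribution was obtained by Boente *et al.* (2019). A second family maximizes a robust scale of projections. Cui *et al.* (2003) derived its limit distribution in fixed dimension, and Bali *et al.* (2011) proved consistency for functional data. For other estimators in high dimension, see the error bounds of Abdalla and Zhivotovskiy (2022) and Novikov (2025), and the limit theorems of Wang *et al.* (2026).

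A third family minimizes a robust measure of the residuals. In fixed dimension it has been studied by Maronna (2005), Croux *et al.* (2017) and Centofanti *et al.* (2024). Boente and Salibián-Barrera (2015), henceforth BS, proposed adding the squared M-scales of the coordinates of the residuals. They proved consistency in fixed dimension under a uniform convergence condition. Their result for Hilbert spaces, Proposition 3.1 in the numbering of their preprint, concerns the population criterion: as the sieve grows, its minimizer tends to the principal space and its minimum tends to the sum of the remaining eigenvalues. Boente *et al.* (2019) list this estimator among those whose asymptotic distribution is unknown, and we are not aware of a consistency proof for it in infinite dimension.

We strengthen both conclusions of that proposition. Throughout, the loss is bounded, and the elliptical model has a scatter operator with finite trace and an eigenvalue gap.

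- Theorem 3.1 gives strong consistency for every basis and every $p_n\to\infty$, without moments, together with a bound on the bias under contamination. The centre may be unknown if the law is a Gaussian scale mixture and the loss is smooth.
- Theorem 3.2 treats Gaussian scale mixtures with a finite first moment and smooth losses. It gives the rate of convergence and a joint central limit theorem for the subspace and the minimum, again with no upper bound on $p_n$. If the centre is unknown, the limit theorem for the subspace also requires an injective scatter operator.

For comparison, the limit theory of classical principal components requires four moments (Dauxois *et al.*, 1982).

The main difficulty is that the scales of the residual coordinates tend to zero. A perturbation of the subspace of size $n^{-1/2}$ need not be small relative to them, so the terms of the criterion cannot all be expanded in the usual way. We instead prove an inequality for a single M-scale that holds for perturbations of every size. It is homogeneous of degree two, so it can be summed over all the coordinates.

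Section 2 defines the estimators and proves that their criterion is continuous. Section 3 contains the main results, Section 4 gives examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 S-estimators of the principal space

Let $\mathcal H$ be a separable real Hilbert space with orthonormal basis $\{\delta_j\}$. For $q<p\le\infty$, let $\Pi_p$ be the projector onto the space $\mathcal H_p$ spanned by the first $p$ basis elements. We set $\mathcal H_\infty=\mathcal H$, which also covers finite-dimensional $\mathcal H$. We write $(u\otimes v)w=\langle v,w\rangle u$, and $\|\cdot\|_{\mathcal F}$ for the Hilbert–Schmidt norm.

The M-scale at level $\beta\in(0,1)$ of a real random variable $\xi$, or of its law, is
$$S_\beta(\xi)=\inf\{s>0:\mathbb E\rho(\xi/s)\le\beta\}.$$
We use two conditions on the loss. Tukey's biweight satisfies both.

**R1.** $\rho$ is even, continuous and nondecreasing on $[0,\infty)$, and it is strictly increasing there while $\rho<1$. Moreover, $\sup\rho=1$ and $0\le\rho(t)\le C_\rho t^2$.

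**R2.** R1 holds, $\rho(t)=1$ for $|t|\ge c$, and $\rho''$ exists and is Lipschitz. We write $\psi=\rho'$.

Let $\Theta_p$ be the set of pairs $(P,m)$, where $P$ is an orthogonal projector of rank $q$ with range in $\mathcal H_p$, $m\in\mathcal H_p$ and $Pm=0$. Such a pair describes an affine subspace. When the centre is known, we subtract it from the data and restrict $\Theta_p$ to $m=0$. For $X\sim F$, put
$$\Psi_p^\beta(P,m;F)=\sum_{j\le p}S_\beta^2\big(\langle(I-P)X-m,\delta_j\rangle\big).\tag{1}$$
Fix $b\in(0,1)$. The S-estimator minimizes $\Psi_p^b(\cdot\,;F_n)$, where $F_n$ is the empirical law. With a known centre, this is estimator (4) of BS applied to the basis coefficients. We allow approximate minimizers, assumed measurable, so that attainment of the minimum is not an issue when $p=\infty$.

Our first result gives the uniform convergence that BS require in fixed dimension, simultaneously for all $p$. It needs neither ellipticity nor moments.

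**Proposition 2.1.** *Assume R1. Let $F$ be a Borel probability on $\mathcal H$ under which no closed affine hyperplane has mass exactly $1-\beta$. When the centre is known, only hyperplanes through the origin need to be considered. If $F_n\to F$ weakly, then*
$$\sup_{q<p\le\infty}\ \sup_{(P,m)\in\Theta_p}\frac{|\Psi_p^\beta(P,m;F_n)-\Psi_p^\beta(P,m;F)|}{1+\|m\|^2}\longrightarrow0 .$$

## 3 Asymptotic behaviour in the functional setting

Let $\Gamma$ be a positive semidefinite trace class operator with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_k$. Put
$$\sigma^2(v)=\langle\Gamma v,v\rangle,\qquad g=\lambda_q-\lambda_{q+1},\qquad\tau=\sum_{k>q}\lambda_k .$$
We consider two models for $X\sim F$.

**M1.** $g>0$, and $\langle X-\mu,v\rangle$ has the law of $\sigma(v)T$ for every $v\in\mathcal H$. Here $\pi=\mathbb P(T\ne0)>b$ and $S_b(T)=1$.

**M2.** M1 holds and $X=\mu+RG$, where $G$ is centred Gaussian with covariance $\Gamma$ and $R>0$ is independent of $G$.

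M1 is the elliptical model, and the condition $S_b(T)=1$ only fixes the scale of $\Gamma$. If $\Gamma$ has infinite rank and $\mathbb P(X=\mu)=0$, then M1 implies M2 (Boente *et al.*, 2014, Proposition 2.1).

Let $\Gamma_p=\Pi_p\Gamma\Pi_p$. Let $P_p$ be the projector onto its $q$ leading eigenfunctions, which is well defined for large $p$, and let $\tau_p$ be the sum of its other eigenvalues. The target is $P_\infty$, and the approximation error of the sieve is
$$a_p=\|(I-\Pi_p)P_\infty\|_{\mathcal F}.$$

### 3.1 Consistency and bias under contamination

For $0\le\varepsilon<\min(b,1-b/\pi)$, define the positive numbers
$$s_-=S_{b/(1-\varepsilon)}(T),\qquad s_+=S_{(b-\varepsilon)/(1-\varepsilon)}(T).$$

**Theorem 3.1.** *Assume R1 and M1 if the centre is known, and R2 and M2 if it is not. Let $F_n\to F$ weakly, let $H_n$ be arbitrary probabilities, and let $p_n\to\infty$, the value $\infty$ being allowed. Suppose that $(\widehat P_n,\widehat m_n)$ minimizes $\Psi^b_{p_n}(\cdot\,;(1-\varepsilon)F_n+\varepsilon H_n)$ up to $o(1)$, and let $\widehat\tau_n$ be the value it attains. Then*
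$$\limsup_n\tfrac12\|\widehat P_n-P_\infty\|_{\mathcal F}^2\le\Big(\frac{s_+^2}{s_-^2}-1\Big)\frac{\tau}{g},\tag{2}$$
*and every limit point of $\widehat\tau_n$ lies in $[s_-^2\tau,s_+^2\tau]$. If $\varepsilon=0$, then $\widehat P_n\to P_\infty$ and $\widehat\tau_n\to\tau$, and for an unknown centre $\widehat m_n\to(I-P_\infty)\mu$.*

For the losses in R1, Proposition 3.1 of BS is the case $F_n=F$, $\varepsilon=0$. The empirical laws of an independent or stationary ergodic sample converge weakly with probability one. The theorem therefore gives strong consistency, even when $p_n$ and the outliers depend on the data. The curves may also be replaced by reconstructions $\widetilde X_{i,n}$ from discrete measurements, provided that $n^{-1}\sum_i\min(1,\|\widetilde X_{i,n}-X_i\|)\to0$ almost surely.

### 3.2 Rate of convergence and asymptotic distribution

Let $\kappa=\mathbb E\,T\psi(T)$, $v_j=(I-P_\infty)\delta_j$ and $\sigma_j=\sigma(v_j)$. For $\sigma_j>0$, put $t_j=\langle x-\mu,v_j\rangle/\sigma_j$. Summing over these indices, define
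$$W(x)=\frac1\kappa\sum_j\Big[\sigma_j\psi(t_j)(x-\mu)+\{2\rho(t_j)-2b-t_j\psi(t_j)\}\Gamma v_j\Big]\otimes\delta_j,$$
$$\iota(x)=\frac2\kappa\sum_j\sigma_j^2\{\rho(t_j)-b\}.$$
For a self-adjoint operator $\Upsilon$, let
$$\mathcal D(\Upsilon)=\sum_{k\le q}(u_k\otimes\phi_k+\phi_k\otimes u_k),\qquad u_k=(\lambda_k-\Gamma)^{-1}(I-P_\infty)\Upsilon\phi_k,$$
where the inverse is taken on the range of $I-P_\infty$. Finally, put $\mathcal I(x)=\mathcal D(W(x)+W(x)^*)$.

**Theorem 3.2.** *Assume R2, M2 and $\mathbb E\|X\|<\infty$. Let $X_1,\dots,X_n$ be independent copies of $X$ with empirical law $F_n$. Let $p_n\to\infty$ be any deterministic sequence, the value $\infty$ being allowed. Suppose that $(\widehat P_n,\widehat m_n)$ minimizes $\Psi_{p_n}^b(\cdot\,;F_n)$ up to $o_{\mathbb P}(1/n)$, and let $\widehat\tau_n$ be the value it attains.*

*(a) We have $\|\widehat P_n-P_{p_n}\|_{\mathcal F}=O_{\mathbb P}(n^{-1/2})$ and*
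$$a_{p_n}\le\|\widehat P_n-P_\infty\|_{\mathcal F}\le\sqrt2\,(1+\lambda_1/g)\,a_{p_n}+O_{\mathbb P}(n^{-1/2}).$$
*Moreover, $\sqrt n(\widehat\tau_n-\tau_{p_n})=n^{-1/2}\sum_i\iota(X_i)+o_{\mathbb P}(1)$.*

*(b) Suppose also that the centre is known or that $\Gamma$ is injective. Then, in Hilbert–Schmidt norm,*
$$\sqrt n(\widehat P_n-P_{p_n})=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I(X_i)+o_{\mathbb P}(1).\tag{3}$$
*The pair $(\mathcal I(X),\iota(X))$ is centred and square integrable. Hence $\sqrt n(\widehat P_n-P_{p_n},\widehat\tau_n-\tau_{p_n})$ converges in law to the centred Gaussian element with the same covariance.*

The limit does not depend on the sequence $p_n$, nor on whether the centre is estimated. One may replace $P_{p_n}$ by $P_\infty$ in (3) exactly when $\sqrt n\,a_{p_n}\to0$. Thus, to first order, a sieve can be too small but not too large.

## 4 Examples

### 4.1 The eigenbasis and the moment condition

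Assume R2 and M2, and suppose that $\delta_j=\phi_j$ for all $j$. Write $\langle X-\mu,\phi_j\rangle=\sqrt{\lambda_j}RZ_j$, with independent standard normal $Z_j$. For $k\le q<l$,
$$\langle\mathcal I(X)\phi_k,\phi_l\rangle=\frac{\sqrt{\lambda_k\lambda_l}}{\kappa(\lambda_k-\lambda_l)}\,RZ_k\,\psi(RZ_l).\tag{4}$$
At the Gaussian model, the efficiency relative to classical principal components is therefore $\kappa^2/\mathbb E\psi^2(Z_1)$. This is also the efficiency of the regression S-estimator (Rousseeuw and Yohai, 1984).

If $\lambda_l>0$, the second moment of (4) is a positive multiple of $\mathbb E[R\int\psi^2(t)\varphi(t/R)\,dt]$, where $\varphi$ is the standard normal density. This is finite if and only if $\mathbb ER<\infty$, that is, $\mathbb E\|X\|<\infty$. Sums of independent copies of a variable with infinite variance are not $O_{\mathbb P}(\sqrt n)$. So if $\lambda_{q+1}>0$ and $\mathbb ER=\infty$, conclusions (a) and (b) of Theorem 3.2 cannot both hold. Among Student processes, the theorem covers all those with more than one degree of freedom.

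### 4.2 The contamination bound

The quantity $\frac12\|\widehat P_n-P_\infty\|_{\mathcal F}^2$ is the sum of the squared sines of the principal angles. By (2), these angles are asymptotically bounded away from a right angle whenever $s_+^2/s_-^2<1+g/\tau$. If $b=1/2$ and $\pi=1$, this covers any given $\varepsilon<1/2$ once $\tau/g$ is small enough.

In contrast, the $q$th eigenvalue of the spatial sign covariance operator is at most $1/q$. With a known centre, a mass $\varepsilon>1/(q+1)$ at $\mu+\phi_{q+1}$ therefore puts $\phi_{q+1}$ in the spherical principal space, however small $\tau/g$ is.

The constant in (2) cannot be reduced. Take $\mathcal H=\mathbb R^{q+1}$, a known centre $0$ and $\tau>0$. The criterion is then the squared scale along the unit normal of the subspace, as in the orthogonal regression problem of Zamar (1992). Let $F_n=F$, and let $H_n$ be the point mass at $nu$, where
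$$u=\cos\theta\,\phi_q+\sin\theta\,\phi_{q+1},\qquad s_-^2(\tau+g\sin^2\theta)<s_+^2\tau .$$
The normal $-\sin\theta\,\phi_q+\cos\theta\,\phi_{q+1}$ attains the left side of this inequality. Along normals converging to a vector not orthogonal to $u$, the limit of the criterion is at least the right side. Hence the fitted normal is asymptotically orthogonal to $u$, and $\liminf\frac12\|\widehat P_n-P_\infty\|^2_{\mathcal F}\ge\sin^2\theta$. In this example, the right side of (2) is thus the exact worst case whenever it is at most one.

## 5 Concluding Remarks

Our results concern approximate global minimizers of (1), in which the scores are orthogonal projections. This is the criterion for which BS prove Fisher-consistency. Their algorithm also optimizes over the scores, which is a different problem. For example, if $p=2$, $q=1$, $b=1/2$ and $n$ is even, free scores can fit each coordinate exactly in half of the sample, so every line not parallel to an axis has criterion zero. We make no claim about that variant or about local minima. We also leave open the exact rate of the S-estimator when $\mathbb E\|X\|=\infty$.

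## A Appendix

Translating the data by $\mu$ amounts to translating $m$ by $(I-P)\Pi_p\mu$, so we take $\mu=0$. We regard $\mathcal H$ as a subspace of $\mathcal K=\mathcal H\oplus\mathbb R$, and write $y=(x,1)$ and $Y=(X,1)$. For $z\in\mathcal K$, let $s_F(z)$ be the M-scale of $\langle Y,z\rangle$ under $F$, at the level under consideration. With $m_j=\langle m,\delta_j\rangle$, the criterion is
$$\sum_{j\le p}s_F^2(z_j),\qquad z_j=((I-P)\delta_j,-m_j).$$
We denote by $d$ the bounded Lipschitz distance, defined by the 1-Lipschitz functions bounded by 1. It metrizes weak convergence.

### A.1 Consistency

The use of weak continuity of a scale, uniformly over a ball of directions, follows Bali *et al.* (2011). The term $N_{F'}$ below is what allows us to sum over the coordinates.

**Lemma A.1.** *Assume R1 and let $\eta>0$.*

*(a) Let $\mathcal C$ be a weakly compact set of laws on $\mathbb R$, none of which gives mass $1-\beta$ to $0$. There is $\gamma_1>0$ such that $|S_\beta^2(\mathcal L')-S_\beta^2(\mathcal L)|\le\eta$ whenever $\mathcal L\in\mathcal C$ and $d(\mathcal L',\mathcal L)\le\gamma_1$.*

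*(b) Let $F$ be as in Proposition 2.1. There are positive $\gamma_2,K,C_\eta$ such that $d(F',F)\le\gamma_2$ implies*
$$|s_{F'}^2(v+w)-s_F^2(w)|\le\eta\|w\|^2+C_\eta N_{F'}(v),\qquad N_{F'}(v)=\int_{\|y\|\le K}\langle y,v\rangle^2\,dF'.$$
*This holds for all $v,w\in\mathcal K$, or for all $v,w\in\mathcal H$ when the centre is known. In particular,*
$$|s_{F'}^2(v+w)-s_F^2(v+w)|\le2\eta\|w\|^2+C_\eta\{N_{F'}(v)+N_F(v)\}.\tag{A.1}$$

*Proof.* (a) For $\mathcal L\in\mathcal C$, the function $f(s)=\int\rho(t/s)\,d\mathcal L$ is continuous and nonincreasing. If $f(s)=f(s')$ with $s<s'$, then $\rho(t/s')=1$ for $\mathcal L$-almost every $t\neq0$, so $f(s)=\mathcal L(t\ne0)\ne\beta$. Thus $f>\beta$ to the left of $S_\beta(\mathcal L)$ and $f<\beta$ to its right. At any fixed $s$, these strict inequalities persist under small weak perturbations. Hence $S_\beta$ is continuous at every point of $\mathcal C$, and compactness gives (a).

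(b) The laws of $\langle Y,w\rangle$ under $F$, for $\|w\|\le1$, form a compact set, because the unit ball is weakly sequentially compact. Take $\gamma_1$ from (a). Choose $K$ and $\gamma_2\le\gamma_1/3$ so that $d(F',F)\le\gamma_2$ implies $F'(\|y\|>K)\le\min(\gamma_1/6,\beta/2)$.

Suppose first that $N_{F'}(v)<(\gamma_1/3)^2\|w\|^2$. By homogeneity we may take $\|w\|=1$. The distance between the law of $\langle Y,v+w\rangle$ under $F'$ and that of $\langle Y,w\rangle$ under $F$ is at most
$$\gamma_2+N_{F'}(v)^{1/2}+2F'(\|y\|>K)\le\gamma_1,$$
so (a) applies.

Otherwise $\|w\|^2\le(3/\gamma_1)^2N_{F'}(v)$. The inequality $\rho(t)\le\min(1,C_\rho t^2)$ gives $s^2_{F'}(z)\le2C_\rho N_{F'}(z)/\beta$, and likewise for $F$. Since $N_{F'}(w)$ and $N_F(w)$ are at most $K^2\|w\|^2$, both squared scales are at most $C_\eta N_{F'}(v)$.

Applying the resulting bound to $F'$ and to $F$ gives (A.1). □

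The bound $s_F^2\le2C_\rho N_F/\beta$ holds for any law $F$ once $K$ is large. It shows that (1) is finite also for $p=\infty$.

**Proof of Proposition 2.1.** Write $z_j=\delta_j+w_j$, so that $\sum_j\|w_j\|^2=q+\|m\|^2$. Fix $\eta>0$. By (A.1), for large $n$ and every $J$,
$$\sum_{J<j\le p}|s^2_{F_n}(z_j)-s_F^2(z_j)|\le2\eta(q+\|m\|^2)+C_\eta\int\min(\|x-\Pi_Jx\|^2,K^2)\,d(F_n+F).$$
By dominated convergence and weak convergence, we can fix $J$ so that the last term is at most $\eta$ for large $n$. For $j\le J$, apply Lemma A.1(b) with $v=0$ and $\eta/J$ in place of $\eta$. These terms contribute at most $\eta(1+\|m\|^2)$ for large $n$. None of these choices depends on $p$, $P$ or $m$. □

Part (a) of the next lemma is the curvature inequality of Vu and Lei (2013).

**Lemma A.2.** *(a) Let $\Upsilon$ be bounded and self-adjoint, and let $P'$ be an orthogonal projector of rank $q$ commuting with it. Suppose that $\Upsilon\ge\lambda+g'$ on the range of $P'$ and $\Upsilon\le\lambda$ on its kernel. Then $\operatorname{tr}\Upsilon(P'-P)\ge\frac{g'}2\|P-P'\|_{\mathcal F}^2$ for every orthogonal projector $P$ of rank $q$.*

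*(b) Let $g>0$. As $p\to\infty$, $\tau_p\to\tau$, and the $q$th eigenvalue gap $g_p$ of $\Gamma_p$ tends to $g$. For large $p$,*
$$a_p\le\|P_p-P_\infty\|_{\mathcal F}\le\sqrt2(1+\lambda_1/g)a_p .$$

*(c) Assume R2 and M2. The function $\Phi(\beta,u,t)=S_\beta^2(\sqrt uT+t)$ is $C^2$ on $(0,1)\times(0,\infty)\times\mathbb R$ and even in $t$, and $\partial_\beta\Phi(b,u,0)=-2u/\kappa$. There is a continuous, even, strictly positive function $k_\beta$ on $[-\infty,\infty]$ such that, for $\sigma\ge0$ and $t\ne0$,*
$$S_\beta^2(\sigma T+t)=\sigma^2S_\beta^2(T)+t^2k_\beta(t/\sigma).$$

*Proof.* (a) The trace is at least $(\lambda+g')\operatorname{tr}P'(I-P)-\lambda\operatorname{tr}(I-P')P$. Both traces here equal $\frac12\|P-P'\|^2_{\mathcal F}$.

(b) The limits follow from $\|\Gamma_p-\Gamma\|\to0$ and $\operatorname{tr}\Gamma_p\to\operatorname{tr}\Gamma$. The lower bound follows on multiplying $P_p-P_\infty$ by $I-\Pi_p$, and it holds for any projector with range in $\mathcal H_p$. For $k\le q$,
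$$(\lambda_k-\Gamma_p)\Pi_p\phi_k=\Pi_p\Gamma(I-\Pi_p)\phi_k .$$
By the minimax principle, $\Gamma_p\le\lambda_{q+1}$ on the kernel of $P_p$. Therefore $\|(I-P_p)\phi_k\|\le(1+\lambda_1/g)\|(I-\Pi_p)\phi_k\|$. Now use $\|P_p-P_\infty\|_{\mathcal F}^2=2\sum_{k\le q}\|(I-P_p)\phi_k\|^2$.

(c) Since $\rho'$ and $\rho''$ have compact support, $\mathbb E\rho((\sqrt uT+t)/s)$ is $C^2$ for $u,s>0$. Its derivative in $s$ is negative, because $T$ has a positive density. The implicit function theorem and the symmetry of $T$ give the claims about $\Phi$.

Put $k_\beta(t)=\{\Phi(\beta,1,t)-\Phi(\beta,1,0)\}/t^2$. For $t\neq0$ it is positive, because $\mathbb P(|T+t|>x)>\mathbb P(|T|>x)$ for all $x>0$, as is seen by conditioning on $R$. By Lemma A.1(a), its limit at $\pm\infty$ is $S_\beta^2(1)>0$. By implicit differentiation, its limit at $0$ is $\mathbb E\rho''(T')/\mathbb E\,T'\psi(T')$, where $T'=T/S_\beta(T)$. This is positive because $\mathbb E\rho''(rZ)=r^{-1}\mathbb E\,Z\psi(rZ)>0$ for $r>0$ and $Z$ standard normal. □

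In both settings of Theorem 3.1, it follows that
$$\Psi_p^\beta(P,m;F)=S_\beta^2(T)\{\tau_p+\operatorname{tr}\Gamma_p(P_p-P)\}+\mathcal M_\beta(P,m),\tag{A.2}$$
where
$$\mathcal M_\beta(P,m)=\sum_{j:\,m_j\ne0}m_j^2\,k_\beta\big(m_j/\sigma((I-P)\delta_j)\big).$$
This term lies between two fixed positive multiples of $\|m\|^2$.

**Proof of Theorem 3.1.** We use the bracketing of contaminated scales of Martin *et al.* (1989). Since $0\le\rho\le1$, a scale at level $b$ under $(1-\varepsilon)F_n+\varepsilon H_n$ lies between the scales under $F_n$ at levels $b/(1-\varepsilon)$ and $(b-\varepsilon)/(1-\varepsilon)$.

Both levels belong to $(0,\pi)$, whereas the complement of a relevant hyperplane has mass $0$ or $\pi$ (under M2, $\pi=1$). So Proposition 2.1 applies at both levels. Write $p=p_n$ and compare the estimator with $(P_p,0)$. By (A.2) and Lemma A.2(a), for some $c_1>0$,
$$s_-^2\Big\{\tau_p+\frac{g_p}2\|\widehat P_n-P_p\|_{\mathcal F}^2\Big\}+c_1\|\widehat m_n\|^2-o(1)(1+\|\widehat m_n\|^2)\le\widehat\tau_n\le s_+^2\tau_p+o(1).$$
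All the claims now follow from Lemma A.2(b). □

### A.2 An expansion that can be summed

From now on we assume R2, M2 and $\mathbb ER<\infty$, and all scales are at level $b$. We write $\mathbb E_n$ for sample averages. Constants $C$, and those implied by $O(\cdot)$, depend only on $\rho$, $b$ and $F$ unless a subscript indicates otherwise.

Let $\mathcal V=\{v\in\mathcal H:\sigma(v)=1\}$, a set that may be unbounded. For $v\in\mathcal V$, put
$$Z=\langle G,v\rangle,\qquad T=RZ,\qquad U=(T,Y)\in\mathbb R\oplus\mathcal K.$$
We need two estimates that are uniform over $\mathcal V$.

First, let $d_n(v)$ be the bounded Lipschitz distance between the empirical and true laws of $U$. For every $\gamma>0$,
$$\sup_{v\in\mathcal V}\mathbb P(d_n(v)>\gamma)\to0\quad\text{exponentially fast.}\tag{A.3}$$
Indeed, the marginal laws of $T$ and $Y$ do not depend on $v$, so the laws of $U$ are uniformly tight. Partitioning a compact set of large mass into finitely many cells of small diameter shows that $\sup_v\mathbb Ed_n(v)\to0$. Changing one observation changes $d_n(v)$ by at most $2/n$, so the bounded differences inequality gives (A.3).

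Second, let $r_0=1/(2+2\sqrt{\lambda_1})$ and $I_r=\mathbf 1\{|T|\le c+r\|U\|\}$. We claim that
$$\vartheta_K=\sup_{v\in\mathcal V}\ \sup_{0\le r\le r_0}\mathbb E\big[\min(\|U\|^2,r^{-2})\,I_r\,\mathbf 1\{\|U\|>K\}\big]\tag{A.4}$$
is finite for all $K\geq0$ and tends to $0$ as $K\to\infty$.

To prove this, write $G=Z\,\Gamma v+G'$. The variables $Z$, $G'$ and $R$ are independent, and $\|\Gamma v\|\le\sqrt{\lambda_1}$. We have $\|U\|\le1+(1+\sqrt{\lambda_1})|T|+R\|G'\|$. By the choice of $r_0$, the event $I_r=1$ thus implies
$$\|U\|\le M:=C(R\vee1)(1+\|G'\|),\qquad|Z|\le(c+rM)/R .$$
Given $(R,G')$, the last inequality has probability at most $C(1+rM)/(R\vee1)$. Also $\min(M^2,r^{-2})(1+rM)\le2M^2$. The expectation in (A.4) is therefore at most
$$C\,\mathbb E\big[(R\vee1)(1+\|G'\|)^2\,\mathbf 1\{M>K\}\big].$$
The claim follows because $\mathbb ER<\infty$, $\sup_v\mathbb E\|G'\|^4<\infty$, and $R$ is independent of $G'$. Taking $r=0$ shows in particular that the variables $\|\psi(T)U\|^2$, $v\in\mathcal V$, are uniformly integrable.

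The next lemma is a form of the stochastic differentiability of Pollard (1985), with a quadratic offset as in Lemma 4.1 of Kim and Pollard (1990). We need it in expectation and uniformly over $\mathcal V$. For $\omega\in\mathbb R\oplus\mathcal K$, let
$$f_\omega=\rho(T+\langle U,\omega\rangle)-\rho(T)-\psi(T)\langle U,\omega\rangle,\qquad e_n(\omega)=(\mathbb E_n-\mathbb E)f_\omega .$$

**Lemma A.3.** *For every $\eta>0$, the variable $\xi_n=\sup_{\|\omega\|\le r_0}(|e_n(\omega)|-\eta\|\omega\|^2)_+$ satisfies $n\sup_{v\in\mathcal V}\mathbb E\xi_n\to0$.*

*Proof.* Let $\chi=\min\{1,(K+1-\|U\|)_+\}$. The function
$$\frac{\chi f_\omega}{\|\omega\|^2}=\chi\,\Big\langle U,\frac\omega{\|\omega\|}\Big\rangle^2\int_0^1(1-\theta)\rho''(T+\theta\langle U,\omega\rangle)\,d\theta$$
is bounded and Lipschitz in $U$, uniformly over $0<\|\omega\|\le r_0$. Hence
$$|(\mathbb E_n-\mathbb E)\chi f_\omega|\le C_K\,d_n(v)\|\omega\|^2 .$$

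For the remaining part, let $r_k=2^{-k}r_0$ for $k\ge0$, and suppose that $r_k/2<\|\omega\|\le r_k$. Use Taylor's formula when $\|U\|\le1/r_k$, and $0\le\rho\le1$ otherwise. All the terms vanish when $I_{r_k}=0$, so
$$(1-\chi)\big|f_\omega+\psi(T)\langle U,\omega\rangle\mathbf 1\{\|U\|>1/r_k\}\big|\le Ch_k,$$
where $h_k=\min(r_k^2\|U\|^2,1)\,I_{r_k}\mathbf 1\{\|U\|>K\}$. Note that $0\le h_k\le1$ and $\mathbb Eh_k\le\vartheta_Kr_k^2$. It follows that
$$|(\mathbb E_n-\mathbb E)(1-\chi)f_\omega|\le C(\mathbb E_nh_k+\mathbb Eh_k)+\Lambda_n\|\omega\|,$$
where
$$\Lambda_n=\sup_k\big\|(\mathbb E_n-\mathbb E)(1-\chi)\psi(T)U\,\mathbf 1\{\|U\|>1/r_k\}\big\|.$$
To bound $\Lambda_n$, symmetrize, condition on the data and order them by decreasing $\|U_i\|$. The symmetrized sums are then partial sums of a martingale. Doob's inequality gives $\mathbb E\Lambda_n^2\le C\vartheta_K/n$.

Fix $\eta'>0$ and take $K$ so large that $\vartheta_K\le\eta'/4$. Put $x_k=\eta'nr_k^2$. We have $(s-x)_+\le e^{-x}(e^s-1)$ for $s,x\ge0$, and $e^{h_k}\le1+2h_k$. Therefore
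$$\mathbb E(n\mathbb E_nh_k-x_k)_+\le e^{-x_k}\big(e^{2n\mathbb Eh_k}-1\big)\le\frac{2\vartheta_K}{\eta'}\,x_ke^{-x_k/2}.$$
Since $x_{k+1}=x_k/4$, the sum $\sum_kx_ke^{-x_k/2}$ is bounded by an absolute constant.

Collecting the bounds, for all $\|\omega\|\le r_0$,
$$|e_n(\omega)|\le C\eta'\|\omega\|^2+(C_Kd_n(v)-\eta')_++\frac{\Lambda_n^2}{\eta'}+C\sum_k(\mathbb E_nh_k-\eta'r_k^2)_+ .$$
Choose $\eta'=\eta/C$. By (A.3) and $d_n(v)\le2$, we obtain $\limsup_n n\sup_v\mathbb E\xi_n\le C\vartheta_K/\eta'$. Now let $K\to\infty$. □

Let $D_n(z)=s_{F_n}^2(z)-s_F^2(z)$. For $v\in\mathcal V$, define
$$A=A_n(v)=(\mathbb E_n-\mathbb E)\rho(T),\qquad B=(B_0,B_1)=(\mathbb E_n-\mathbb E)\psi(T)U\in\mathbb R\oplus\mathcal K,$$
$$L_n(v)=\frac2\kappa\{B_1+(2A-B_0)\Gamma v\}\in\mathcal K .$$
Extend $A_n$ and $L_n$ to $\mathcal H$ as positively homogeneous functions of degrees two and one, respectively, equal to zero where $\sigma(v)=0$. By (A.4),
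$$\mathbb E\|L_n(v)\|^2\le C\sigma^2(v)/n.\tag{A.5}$$

**Lemma A.4.** *Let $v_{nj}\in\mathcal H$ be deterministic, with $\sum_j\sigma^2(v_{nj})\le\operatorname{tr}\Gamma$. Then*
$$\sup\frac{\sum_j|D_n(v_{nj}+w_j)-D_n(v_{nj})-\langle L_n(v_{nj}),w_j\rangle|}{n^{-1}+\sum_j\|w_j\|^2}=o_{\mathbb P}(1),$$
*where the supremum is over all square summable sequences $(w_j)$ in $\mathcal K$. Moreover,*
$$\sum_j|D_n(v_{nj})-2A_n(v_{nj})/\kappa|=O_{\mathbb P}(1/n).$$

*Proof.* Fix $\eta\in(0,1)$. We shall choose first $r\le\eta$ and then $\gamma\le\eta r^2$, both small and independent of $v$ and $n$. For $v\in\mathcal V$, let
$$\Delta=|A|+\|B\|+\xi_n^{1/2},\qquad\mathcal G=\{\Delta\le\gamma,\ d_n(v)\le\gamma\},$$
$$\mathcal R(v,w)=D_n(v+w)-D_n(v)-\langle L_n(v),w\rangle .$$

*Step 1: the event $\mathcal G$.* The variables $n(A^2+\|B\|^2)$ are uniformly integrable over $n$ and $v$. Indeed, split $\psi(T)U$ according to whether $\|U\|\le K$. The centred average of the bounded part has fourth moment at most $C_K/n^2$, as does $A$. The centred average of the other part has second moment at most $C\vartheta_K/n$.

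By Lemma A.3 and (A.3), $\sup_v\mathbb P(\mathcal G^c)\to0$, and uniform integrability then gives $\sup_v\mathbb E\Delta^2\mathbf 1_{\mathcal G^c}=o(1/n)$. Also $\mathbb P(\Delta>\gamma)\le\gamma^{-2}\mathbb E\Delta^2\mathbf 1_{\mathcal G^c}$. Thus
$$\limsup_n\,n\sup_v\mathbb E\Delta^2\le C,\qquad\sup_v\mathbb E(1+\Delta^2)\mathbf 1_{\mathcal G^c}=o(1/n).\tag{A.6}$$

*Step 2: large perturbations on $\mathcal G$.* The variable $\langle Y,v+w\rangle/(1+\|w\|^2)^{1/2}$ is a 1-Lipschitz function of $U$. Its law belongs to the compact family of laws of $\sigma T+t$, with $0\le\sigma\le1+\sqrt{\lambda_1}$ and $|t|\le1$. By Lemma A.1(a), if $\gamma$ is small enough, then on $\mathcal G$
$$|D_n(v+w)|\le\eta r^2(1+\|w\|^2)\quad\text{for all }w\in\mathcal K.\tag{A.7}$$
Since $\|L_n(v)\|\le C\Delta$, it follows that $|\mathcal R(v,w)|\le C\eta\|w\|^2$ on $\mathcal G$ whenever $\|w\|>r$.

*Step 3: small perturbations on $\mathcal G$.* Let $w=(w',t)$ with $\|w\|\le r$. Put $h=\Delta+\|w\|\le2r$ and
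$$u=\sigma^2(v+w')=1+2\langle\Gamma v,w\rangle+O(\|w\|^2).$$
By (A.7), $\alpha=1/s_{F_n}(v+w)=1+O(r)$. Hence $\omega=(\alpha-1,\alpha w)$ satisfies $\|\omega\|\le Cr\le r_0$. We have $\alpha\langle Y,v+w\rangle=T+\langle U,\omega\rangle$. Define
$$\nu=(\mathbb E_n-\mathbb E)\rho(T+\langle U,\omega\rangle)=A+\langle B,\omega\rangle+e_n(\omega).$$
The sample average here equals $b$, so the expectation equals $b-\nu$. This gives the exact identity
$$s_{F_n}^2(v+w)=\alpha^{-2}=\Phi(b-\nu,u,t).\tag{A.8}$$

The definition of $\xi_n$ gives $|\nu|\le2\Delta+Cr\|\omega\|$. By (A.8) and the smoothness of $\Phi$ near $(b,1,0)$, we also have $\|\omega\|\le C(|\nu|+\|w\|)$. For small $r$, these two bounds imply $\|\omega\|+|\nu|\le Ch$, and hence $\nu=A+O(h^2)$. Expanding (A.8) to first order yields
$$\alpha-1=-A/\kappa-\langle\Gamma v,w\rangle+O(h^2).$$
Substitute this in the definition of $\nu$. Since $h\le2\eta$,
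$$\nu=A-AB_0/\kappa+\langle B_1-B_0\Gamma v,w\rangle+O(\eta h^2+\xi_n).$$

Let $c_2=\frac12\partial_\beta^2\Phi(b,1,0)$. By Lemma A.2(c) and the continuity of the second derivatives, for $r$ small enough,
$$D_n(v+w)=-\nu\int_0^1\partial_\beta\Phi(b-\theta\nu,u,t)\,d\theta=\frac2\kappa\nu u+c_2\nu^2+O(\eta h^2).$$
Combining the last two displays gives
$$D_n(v+w)=\frac2\kappa A+c_2A^2-\frac2{\kappa^2}AB_0+\langle L_n(v),w\rangle+O(\eta h^2+\xi_n).\tag{A.9}$$
Subtracting the case $w=0$, we obtain $|\mathcal R(v,w)|\le C(\eta\|w\|^2+\eta\Delta^2+\xi_n)$.

*Step 4: the complement of $\mathcal G$.* Take $\gamma_2$ and $K$ from Lemma A.1(b), and let $\Omega_n=\{d(F_n,F)\le\gamma_2\}$. This event does not depend on $v$, and its probability tends to one.

The variable $|T|\mathbf 1\{\|Y\|\le K\}$ is at most $K|Z|/\|G\|$, whose fourth moment is bounded over $\mathcal V$. Indeed, the ratio is uniformly bounded if $\Gamma$ has finite rank, and $\mathbb E\|G\|^{-8}<\infty$ otherwise. Hence $N_F(v)\le C_\eta$ and $\operatorname{Var}N_{F_n}(v)\le C_\eta/n$. By (A.6) and the Cauchy–Schwarz inequality, uniformly in $v$,
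$$\mathbb EN_{F_n}(v)\mathbf 1_{\mathcal G^c}\le C_\eta\mathbb P(\mathcal G^c)+C_\eta\{\mathbb P(\mathcal G^c)/n\}^{1/2}=o(1/n).$$
On $\Omega_n$, (A.1) and $|\langle L_n(v),w\rangle|\le\eta\|w\|^2+C_\eta\Delta^2$ give, for all $w$,
$$|\mathcal R(v,w)|\le3\eta\|w\|^2+C_\eta\{1+\Delta^2+N_{F_n}(v)\}.$$

*Step 5: summation.* We have shown that, on $\Omega_n$, $|\mathcal R(v,w)|\le C\eta\|w\|^2+\Xi_n(v)$ for all $w$, where
$$\Xi_n(v)=C(\eta\Delta^2+\xi_n)+C_\eta\{1+\Delta^2+N_{F_n}(v)\}\mathbf 1_{\mathcal G^c},\qquad\limsup_n\,n\sup_v\mathbb E\,\Xi_n(v)\le C\eta .$$
If $\sigma(v)=0$, then $N_{F_n}(v)=N_F(v)=0$ almost surely, and (A.1) gives $|\mathcal R(v,w)|\le2\eta\|w\|^2$ on $\Omega_n$. By homogeneity, the supremum in the lemma is thus bounded on $\Omega_n$ by
$$C\eta+n\sum_{j:\,\sigma(v_{nj})>0}\sigma^2(v_{nj})\,\Xi_n\big(v_{nj}/\sigma(v_{nj})\big).$$
The upper limit of the expectation of this bound is at most $C\eta$. Since $\eta$ is arbitrary, Markov's inequality proves the first claim.

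For the second claim, (A.9) and (A.1) with $w=0$ give $|D_n(v)-2A/\kappa|\le C\{\Delta^2+\Xi_n(v)\}$ on $\Omega_n$. This is summed in the same way. □

### A.3 Proof of Theorem 3.2

Write $p=p_n$ and $\widehat\Psi=\Psi_p^b(\cdot\,;F_n)$. We omit the index $n$ from the estimators, and the index $b$ from $k_b$ and $\mathcal M_b$.

*Step 1: expansion of the criterion.* Apply Lemma A.4 with
$$v_{nj}=(\Pi_p-P_p)\delta_j,\qquad w_j=-((P-P_p)\delta_j,m_j).$$
Both vanish for $j>p$, and $v_{nj}+w_j=z_j$ for $j\le p$. Moreover, $\sum_j\sigma^2(v_{nj})=\tau_p$ and $\sum_j\|w_j\|^2=\|P-P_p\|_{\mathcal F}^2+\|m\|^2$.

Write $L_n(v_{nj})=(L_j',L_j'')\in\mathcal H\oplus\mathbb R$, and define
$$W_n=\tfrac12\sum_jL_j'\otimes\delta_j,\qquad\Upsilon_n=\Pi_p(W_n+W_n^*)\Pi_p,\qquad\zeta_n=\sum_jL_j''\delta_j .$$
By (A.5), $\|\Upsilon_n\|_{\mathcal F}+\|\zeta_n\|=O_{\mathbb P}(n^{-1/2})$. Lemma A.4 and (A.2) give, uniformly over all of $\Theta_p$,
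$$\begin{aligned}\widehat\Psi(P,m)-\widehat\Psi(P_p,0)={}&\operatorname{tr}(\Gamma_p+\Upsilon_n)(P_p-P)+\mathcal M(P,m)-\langle\zeta_n,m\rangle\\&+o_{\mathbb P}(1)\{n^{-1}+\|P-P_p\|_{\mathcal F}^2+\|m\|^2\}.\end{aligned}\tag{A.10}$$

*Step 2: the rate.* Let $h^2=\|\widehat P-P_p\|_{\mathcal F}^2+\|\widehat m\|^2$. At the estimator, the left side of (A.10) is at most $o_{\mathbb P}(1/n)$. By Lemma A.2, for some $c_1>0$,
$$\{c_1-o_{\mathbb P}(1)\}h^2\le O_{\mathbb P}(n^{-1/2})\,h+o_{\mathbb P}(1/n).$$
Hence $h=O_{\mathbb P}(n^{-1/2})$, and Lemma A.2(b) with its proof gives the bounds in (a). The right side of (A.10) is then $O_{\mathbb P}(1/n)$ at the estimator. By the second claim of Lemma A.4,
$$\widehat\tau=\tau_p+\frac2\kappa\sum_jA_n(v_{nj})+O_{\mathbb P}(1/n).\tag{A.11}$$

*Step 3: removing the sieve from the linear terms.* For $v\in\mathcal V$, the decomposition $G=Z\,\Gamma v+G'$ and the symmetry of $T$ give $\mathbb E\psi(T)Y=\kappa\Gamma v$. Thus $L_n(v)=\mathbb E_n\ell(X,v)$, with centred summands
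$$\ell(X,v)=\frac2\kappa\Big[\sigma(v)\psi(t)Y+\{2\rho(t)-2b-t\psi(t)\}\Gamma v\Big],\qquad t=\frac{\langle X,v\rangle}{\sigma(v)},$$
and $\ell=0$ if $\sigma(v)=0$. We have $\mathbb E\|\ell(X,v)\|^2\le C\sigma^2(v)$. Hence $W(X)$ and $\mathcal I(X)$ are centred and square integrable. The variable $\iota(X)$ is centred and bounded.

The map $v\mapsto\ell(X,v)$ is continuous in mean square. Where $\sigma(v)>0$, this follows from pointwise continuity and the uniform integrability given by (A.4). Where $\sigma(v)=0$, it follows from the moment bound.

For each $j$ we have $v_{nj}\to v_j$. Since also $\tau_p\to\tau$, Scheffé's lemma gives
$$\sum_j|\sigma^2(v_{nj})-\sigma_j^2|\to0.\tag{A.12}$$
Therefore $\sum_j\mathbb E\|\ell(X,v_{nj})-\ell(X,v_j)\|^2\to0$. Also $\mathbb E\|\Pi_pW(X)\Pi_p-W(X)\|_{\mathcal F}^2\to0$, by dominated convergence. Computing variances, we conclude that
$$\Upsilon_n=\mathbb E_n\{W(X)+W(X)^*\}+o_{\mathbb P}(n^{-1/2}).\tag{A.13}$$
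In the same way, (A.12) and bounded convergence give $\frac2\kappa\sum_jA_n(v_{nj})=\mathbb E_n\iota(X)+o_{\mathbb P}(n^{-1/2})$. With (A.11), this completes the proof of (a).

*Step 4: an auxiliary projector.* Consider the circle in $\mathbb C$ with diameter $[\lambda_q-g/2,\lambda_1+g/2]$. Let $\widetilde P$ be the spectral projector of $\Gamma_p+\Upsilon_n$ for the interior of this circle. With probability tending to one, $\widetilde P$ has rank $q$, its range lies in $\mathcal H_p$, and the corresponding eigenvalue gap exceeds $g/2$. The resolvent expansion and $\|\Gamma_p-\Gamma\|\to0$ give
$$\widetilde P-P_p=\frac1{2\pi i}\oint(z-\Gamma_p)^{-1}\Upsilon_n(z-\Gamma_p)^{-1}dz+O_{\mathbb P}(1/n)=\mathcal D(\Upsilon_n)+o_{\mathbb P}(n^{-1/2}).$$
In view of (A.13), expansion (3) will follow from $\|\widehat P-\widetilde P\|_{\mathcal F}^2=o_{\mathbb P}(1/n)$.

Let $\widetilde m=O_{\mathbb P}(n^{-1/2})$ be such that $(\widetilde P,\widetilde m)\in\Theta_p$. Compare this pair with the estimator in (A.10), and apply Lemma A.2(a) to $\Gamma_p+\Upsilon_n$. We obtain
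$$\frac g4\|\widehat P-\widetilde P\|_{\mathcal F}^2\le\mathcal M(\widetilde P,\widetilde m)-\mathcal M(\widehat P,\widehat m)+\langle\zeta_n,\widehat m-\widetilde m\rangle+o_{\mathbb P}(1/n).\tag{A.14}$$
If the centre is known, then $\widehat m=\widetilde m=0$ and (3) is proved.

*Step 5: unknown centre.* Suppose that $\Gamma$ is injective. Fix $J$ and take $\widetilde m=(I-\widetilde P)\Pi_J\widehat m$. Since $\widehat P\widehat m=0$,
$$\widetilde P\Pi_J\widehat m=(\widetilde P-\widehat P)\widehat m-\widetilde P(I-\Pi_J)\widehat m .$$
Consequently,
$$\|\widetilde m\|\le\|\Pi_J\widehat m\|,\qquad\|\widetilde m-\Pi_J\widehat m\|\le\{a_J+o_{\mathbb P}(1)\}\|\widehat m\|.\tag{A.15}$$

Let $(P,m)$ be either $(\widehat P,\widehat m)$ or $(\widetilde P,\widetilde m)$. For each fixed $j$, the $j$th term of $\mathcal M(P,m)$ equals $k(0)m_j^2+o_{\mathbb P}(1/n)$. If $\sigma_j>0$, this follows from the continuity of $k$ at zero. If $\sigma_j=0$, injectivity gives $(I-P_\infty)\delta_j=0$. Then $m_j=\langle m,(I-P)\delta_j\rangle=o_{\mathbb P}(n^{-1/2})$, and the assertion holds because $k$ is bounded.

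Using this for $j\le J$, together with (A.15), we get
$$\mathcal M(\widetilde P,\widetilde m)\le k(0)\|\Pi_J\widehat m\|^2+Ca_J^2\|\widehat m\|^2+o_{\mathbb P}(1/n),$$
$$\mathcal M(\widehat P,\widehat m)\ge k(0)\|\Pi_J\widehat m\|^2-o_{\mathbb P}(1/n).$$
The right side of (A.14) is therefore at most
$$Ca_J^2\|\widehat m\|^2+\big\{\|(I-\Pi_J)\zeta_n\|+a_J\|\zeta_n\|\big\}\|\widehat m\|+o_{\mathbb P}(1/n).$$
By (A.5) and (A.12), $\limsup_n n\,\mathbb E\|(I-\Pi_J)\zeta_n\|^2\le C\sum_{j>J}\sigma_j^2$. The sequences $\sqrt n\,\widehat m$ and $\sqrt n\,\zeta_n$ are bounded in probability and do not depend on $J$. Letting first $n\to\infty$ and then $J\to\infty$ shows that $n\|\widehat P-\widetilde P\|_{\mathcal F}^2\to0$ in probability. This proves (3).

The joint limit law now follows from the central limit theorem in separable Hilbert spaces. □
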